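# A Short Convergence Proof for Dynamic Event-Triggered Resource Allocation under Corrected Threshold Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the theorem of Guo, Chen, Yue, Jiang and Chen on the resource allocation problem (RAP) under dynamic event-triggered (DET) communication, with the corrections that its statement requires. The graph is undirected and connected, and the costs are twice continuously differentiable and strongly convex. Firstly, for the one-to-one strategy with thresholds $0<c_{ij}\le 1/4$, one integral inequality excludes Zeno behavior. It also gives convergence to the optimum, provided that the edges with $c_{ij}=c_{ji}=1/4$ do not disconnect the graph. The original inequality between the other parameters is not needed. Secondly, the one-to-all strategy is treated when each threshold times the weighted degree is at most $1/4$. Finally, exact examples show that both published statements are false without a correction.

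**Keywords:** resource allocation problem; dynamic event-triggered; integral inequality; consensus; Zeno behavior

## 1. Introduction

In a multi-agent system, the resource allocation problem (RAP) asks the agents to share a fixed resource at the least total cost. A feasible allocation is optimal when all marginal costs agree, so the problem can be solved by consensus. Event-triggered strategies reduce the number of updates by holding each transmitted value until its error reaches a threshold. Their analysis must establish convergence and exclude Zeno behavior, that is, infinitely many events in finite time.

Dynamic event-triggered (DET) strategies add an internal variable to the threshold. Guo et al. [1] applied them to the RAP in a one-to-all form, with one trigger per agent, and a one-to-one form, with one trigger per directed link. Their main proof treats the latter [1, Theorem 2]. The mechanism goes back to Girard [2], and was developed for consensus in [3–5]; see also the survey [6]. The usual analysis adds the internal variables to a Lyapunov function, as in the recent node-based and edge-based observer designs of [7]. In [1], this leads to an inequality between the parameters and an appeal to LaSalle's principle for hybrid systems.

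Another line of work measures the error in an integral sense. Girard [2] already motivated DET by asking that the static condition hold only on average, and Mousavi et al. [8] trigger directly on integrals. Closest to our approach, Zhang and Li [9] showed that dynamic triggers bound the $L^2$ gain to the sampling error, and then applied the small gain theorem to uncertain linear plants. We use this viewpoint, but the RAP needs no stability theorem: it suffices to integrate the total cost. The contributions are as follows.

1. Theorem 2 of [1] is proved from one integral inequality, without its condition on the decay rates. Zeno behavior is excluded on the whole published range $0<c_{ij}\le1/4$. Optimality is proved on that range unless the edges with $c_{ij}=c_{ji}=1/4$ disconnect the graph.
2. In that exceptional case the published theorem is false in general, so it cannot be proved as printed. We give a counterexample and, for the quadratic costs of [1], identify the only way in which it can fail.
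3. The one-to-all result [1, Theorem 1] is also false as printed, because its threshold ignores the weighted degree $l_{ii}$. We prove it under $c_il_{ii}\le1/4$ and show that this constant cannot be increased.

Section 2 fixes the setting. Sections 3 and 4 treat the two strategies, and Section 4 contains the whole main proof. Section 5 gives the counterexamples, and Section 6 concludes. Appendix A concerns only thresholds at equality and is not used in the main proof.

**Notation 1.** The sum $\sum_{i,j}$ runs over ordered pairs of neighbors, and $L^p$ means $L^p(0,\infty)$. We omit the tildes used in [1].

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The graph $\mathcal G$ has nodes $1,\dots,n$, with $n\ge2$ and no self-edges. Its weights satisfy $a_{ij}>0$ for neighbors and $a_{ij}=0$ otherwise. The weighted degree of node $i$ is $l_{ii}=\sum_j a_{ij}$.

### 2.2. Problem Statement

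The RAP is

$$
\min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad \sum_{i=1}^n x_i=D. \tag{1}
$$

**Assumption 1.** *The graph $\mathcal G$ is connected, and $a_{ij}=a_{ji}$.*

**Assumption 2.** *Each $f_i:\mathbb R\to\mathbb R$ is $C^2$ and strongly convex.*

This includes the costs $f_i(u)=\alpha_iu^2+\beta_iu+\gamma_i$, $\alpha_i>0$, of [1]. Write

$$
\phi_i=f_i'(x_i),\qquad d_{ij}=\phi_i-\phi_j .
$$

The initial state $x(0)$ is always taken to be feasible.

**Remark 1.** By strong convexity, $F$ is bounded below, its sublevel sets are bounded, and (1) has a unique solution $x^*$. If $x$ is feasible and all $\phi_i$ equal $\lambda$, then $F(y)\ge F(x)+\lambda\sum_i(y_i-x_i)=F(x)$ for all feasible $y$, so $x=x^*$. Taking limit points, a bounded feasible sequence tends to $x^*$ whenever $d_{ij}\to0$ on the edges of a connected spanning subgraph.

## 3. The One-to-All DET Strategy

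Agent $i$ has event times $0=t_0^i<t_1^i<\cdots$ and holds the sample $\hat\phi_i=\phi_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. Define its error and its slack by

$$
e_i=\hat\phi_i-\phi_i,\qquad s_i=c_i\sum_j a_{ij}d_{ij}^2-e_i^2 .
$$

After eliminating the auxiliary variable $\zeta_i=x_i-x_i(0)$, the algorithm of [1] reads

$$
\dot x_i=\sum_j a_{ij}(\hat\phi_j-\hat\phi_i), \tag{2}
$$

$$
\dot\Gamma_i=-\psi_i\Gamma_i+\mu_is_i,\qquad
t_{k+1}^i=\inf\{t>t_k^i:\ s_i(t)+\pi_i\Gamma_i(t)\le0\}. \tag{3}
$$

Here $c_i,\psi_i,\pi_i,\Gamma_i(0)>0$ and $\mu_i\ge0$. As in Algorithms 1 and 2 of [1], an event occurs the first time the condition is met with the current sample. If it is never met, the sample is held forever.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $c_il_{ii}\le1/4$ for every $i$. Then (2) and (3) have no Zeno behavior, and $x(t)\to x^*$.*

The proof reuses that of Theorem 2 and is given after it.

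**Remark 2.** The hypotheses printed in [1] are $c_i\le1/4$ and $\psi_i\ge\pi_i(2-\mu_i)$. They imply ours when all $l_{ii}\le1$. For larger degrees they allow divergence (Section 5, Case 1). A degree factor of this kind is customary in node-based triggers; see [3,7].

## 4. The One-to-One DET Strategy

Now each directed link $i\to j$ has its own event times, starting at $t_0^{i\to j}=0$. It holds the sample $\hat\phi_i^j=\phi_i(t_k^{i\to j})$ until its next event. Put

$$
e_i^j=\hat\phi_i^j-\phi_i,\qquad s_{ij}=c_{ij}d_{ij}^2-(e_i^j)^2 .
$$

The algorithm, given by Equations (5a), (6) and (7) of [1], is

$$
\dot x_i=\sum_j a_{ij}(\hat\phi_j^i-\hat\phi_i^j), \tag{4}
$$

$$
\dot\Gamma_{ij}=-\psi_{ij}\Gamma_{ij}+\mu_{ij}s_{ij},\qquad
t_{k+1}^{i\to j}=\inf\{t>t_k^{i\to j}:\ s_{ij}(t)+\pi_{ij}\Gamma_{ij}(t)\le0\}. \tag{5}
$$

The constants $\psi_{ij},\pi_{ij},\Gamma_{ij}(0)>0$ and $\mu_{ij}\ge0$ are arbitrary. By symmetry of the weights, $\sum_i\dot x_i=0$, so $x(t)$ stays feasible. Call an edge *critical* if $c_{ij}=c_{ji}=1/4$.

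**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<c_{ij}\le1/4$ on every link. Then (4) and (5) have no Zeno behavior, and $x$ is bounded. If $\mathcal G$ remains connected when its critical edges are deleted, in particular if all $c_{ij}<1/4$, then $x(t)\to x^*$.*

**Proof.**

(i) *The trigger.* Fix a link, drop its indices, and put $\kappa=\psi+\mu\pi$. While $\Gamma$ is positive, the rule keeps $s\ge-\pi\Gamma$. Applying this to each of the two terms of $\dot\Gamma=-\psi\Gamma+\mu s$ in turn gives

$$
-\kappa\Gamma\ \le\ \dot\Gamma\ \le\ \frac{\kappa}{\pi}\,s .
$$

Integrating the left inequality and then the right one, we obtain

$$
\Gamma(t)\ge\Gamma(0)\exp(-\kappa t)>0,\qquad
\int_0^t s\ \ge\ -\frac{\pi}{\kappa}\,\Gamma(0). \tag{6}
$$

In particular, $s+\pi\Gamma>0$ after each reset. The solution is therefore uniquely defined, event by event, on an interval $[0,T)$, where $T<\infty$ only if events accumulate at $T$.

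(ii) *The cost.* Exchanging $i$ and $j$ and using $a_{ij}=a_{ji}$, we have between events

$$
\dot F=\sum_{i,j}a_{ij}\phi_i(\hat\phi_j^i-\hat\phi_i^j)
=-\sum_{i,j}a_{ij}d_{ij}\hat\phi_i^j
=-\sum_{i,j}a_{ij}\Big(\tfrac12d_{ij}^2+d_{ij}e_i^j\Big). \tag{7}
$$

On each link, $\tfrac12d^2+de\ge\tfrac14d^2-e^2=(\tfrac14-c)d^2+s$. Hence (6) gives a constant $C$ such that

$$
F(x(t))+\sum_{i,j}a_{ij}\Big(\tfrac14-c_{ij}\Big)\int_0^t d_{ij}^2\ \le\ C
\qquad\text{for all } t<T. \tag{8}
$$

Thus $x$ is bounded. So are $\phi$ and its samples, and therefore so is $\dot x$. Since $\dot\phi_i=f_i''(x_i)\dot x_i$, all $\phi_i$ are $K$-Lipschitz on $[0,T)$ for some $K>0$.

(iii) *No Zeno behavior.* If $T<\infty$, consecutive events of any link satisfy

$$
K^2(t_{k+1}-t_k)^2\ge\big(\phi_i(t_{k+1})-\phi_i(t_k)\big)^2\ge\pi\Gamma(t_{k+1})\ge\pi\Gamma(0)\exp(-\kappa T).
$$

There are finitely many links, so events cannot accumulate at $T$. Hence $T=\infty$.

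(iv) *Convergence.* On each noncritical edge, (8) gives $d_{ij}\in L^2$. Since $|d_{ij}(t+u)|\ge|d_{ij}(t)|-2Ku$ for $u\ge0$,

$$
|d_{ij}(t)|^3\le 6K\int_t^\infty d_{ij}^2\ \longrightarrow\ 0 .
$$

If these edges connect all nodes, Remark 1 gives $x(t)\to x^*$. $\square$

**Remark 3.** Several ingredients are known. The first bound in (6) and its use against Zeno behavior are standard [1–3], and step (iv) is the Lipschitz case of Barbalat's lemma. For quadratic costs, $2(F(x)-F(x^*))$ is the function $V$ of [1], where the same estimate of its derivative appears.

The simplification comes from the second bound in (6), a scalar $L^2$-gain estimate in the spirit of [9]. It removes $\Gamma,\psi,\mu$ and $\pi$ from the cost estimate before the network is considered. No augmented Lyapunov function, balancing of parameters, spectral estimate or invariance principle is then needed. It also covers two cases allowed by the published statement but not by its proof. For $\mu_{ij}>2$, that proof multiplies the trigger inequality by a negative number. For $\psi_{ij}=\pi_{ij}(2-\mu_{ij})$, its derivative bound has no negative term in $\Gamma_{ij}$.

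**Proof of Theorem 1.** Step (i) applies to $s_i$ and $\Gamma_i$, and (7) holds with $\hat\phi_i^j=\hat\phi_i$ and $e_i^j=e_i$. Moreover,

$$
\sum_j a_{ij}\Big(\tfrac14d_{ij}^2-e_i^2\Big)=\sum_j a_{ij}\Big(\tfrac14-c_il_{ii}\Big)d_{ij}^2+l_{ii}s_i .
$$

Thus (8) holds with $c_il_{ii}$ in place of $c_{ij}$. Boundedness and the absence of Zeno behavior follow as before, and so does convergence if all $c_il_{ii}<1/4$. Appendix A proves convergence when equality is allowed. $\square$

The next result, also proved in Appendix A, describes the rest of the published range for the one-to-one strategy.

**Proposition 1.** *Let Assumption 1 hold, let the costs be quadratic with $\alpha_i>0$, and let $0<c_{ij}\le1/4$. Then $x(t)$ converges under (4) and (5). If the limit is not $x^*$, there is a set of critical edges whose deletion disconnects $\mathcal G$, each of which has finitely many events and eventually satisfies $\hat\phi_i^j=\hat\phi_j^i$.*

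## 5. Examples

Both examples have four agents, unit edge weights, $D=8$ and $f_i(u)=u^2/2+u+1$. Thus $\phi_i=x_i+1$ and $x^*=(2,2,2,2)$. All triggers have $\psi=\mu=\pi=1$, so the condition $\psi\ge\pi(2-\mu)$ of [1] holds.

**Case 1. One-to-all DET**

Take the four-cycle with $x(0)=(3,1,3,1)$ and $c_i=c>1/8$, so that $c_il_{ii}>1/4$. Until the first event,

$$
x_1=x_3=3-4t,\qquad x_2=x_4=1+4t,\qquad s_i=s(t):=8c(1-4t)^2-16t^2 .
$$

The quadratic $s$ has a positive leading coefficient. Choose $M,t_*>0$ such that $s\ge-M$ everywhere and $s\ge0$ on $[t_*,\infty)$. Solving (3) gives

$$
\exp(t)\big(\Gamma_i(t)+s(t)\big)=\Gamma_i(0)+\int_0^t\exp(u)s(u)\,du+\exp(t)s(t)\ \ge\ \Gamma_i(0)-2M\exp(t_*).
$$

If all $\Gamma_i(0)>2M\exp(t_*)$, no event occurs after time zero, and $x$ diverges. For $c=1/4$, one may take $M=2$, $t_*=1$ and $\Gamma_i(0)=11$. This refutes Theorem 1 of [1] as printed. Since $c>1/8$ was arbitrary, the constant $1/4$ in our Theorem 1 cannot be increased.

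**Case 2. One-to-one DET**

Take the path $1-2-3-4$ with $x(0)=(3,2,2,1)$, all $c_{ij}=1/4$ and all $\Gamma_{ij}(0)=1$. The reflection $x_i\mapsto4-x_{5-i}$ preserves the initial data and the dynamics. By uniqueness, $x_2+x_3=4$ at all times. Until the first event on the middle edge,

$$
e_2^3=2-x_2=-\tfrac12d_{23},\qquad e_3^2=2-x_3=\tfrac12d_{23}.
$$

Hence $s_{23}=s_{32}=0$ and $\Gamma_{23}=\Gamma_{32}=\exp(-t)>0$, so that event never occurs. Both samples on this edge remain equal to $3$, and no resource crosses it. Therefore $x_1+x_2=5$ forever, whereas $x_1^*+x_2^*=4$. This refutes Theorem 2 of [1] at its endpoint.

**Case 3. The static rule**

The statement in [1] refers to its rules "(5a,b)", of which (5b) is the static rule obtained by setting $\Gamma_{ij}\equiv0$. Its proof uses $\Gamma_{ij}>0$, and the theorem must be read as concerning the dynamic rule. Indeed, take the graph and initial state of Case 2 with any $c_{23}\le1/4$. The initial samples give $s_{23}(t)=(4c_{23}-1)t^2\le0$, so the static rule fires endlessly at time zero.

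## 6. Conclusions

The dynamic trigger bounds the integral of its slack from below, and this turns the derivative of the total cost into inequality (8). Under Assumptions 1 and 2, that inequality excludes Zeno behavior for one-to-one thresholds up to $1/4$, and gives optimality when the noncritical edges connect the network. The one-to-all strategy converges when $c_il_{ii}\le1/4$. Neither result needs a relation between the parameters of the internal variables. Symmetry of the weights is used in (7), and directed graphs are not treated here.

## Appendix A. Thresholds at Equality

For the one-to-one strategy, put $\theta_{ij}=c_{ij}$ and $S=\sum_{i,j}a_{ij}s_{ij}$. For the one-to-all strategy, put $\theta_{ij}=c_il_{ii}$, $S=\sum_il_{ii}s_i$, $\hat\phi_i^j=\hat\phi_i$ and $e_i^j=e_i$. In both cases $\theta_{ij}\le1/4$, and Section 4 shows that $x$ is bounded and defined for all time. Let

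$$
r_{ij}=e_i^j+\tfrac12d_{ij}=\hat\phi_i^j-\tfrac12(\phi_i+\phi_j).
$$

Keeping the square that was discarded after (7) gives

$$
-\dot F=\sum_{i,j}a_{ij}\Big(r_{ij}^2+\big(\tfrac14-\theta_{ij}\big)d_{ij}^2\Big)+S. \tag{A1}
$$

The integral of the left side over $[0,t]$ is bounded above, uniformly in $t$. By (6), the integral of each term on the right, including each slack in $S$, is bounded below. Hence each of these integrals is bounded.

For every trigger, $\psi\int_0^t\Gamma\le\Gamma(0)+\mu\int_0^ts$, so $\Gamma\in L^1$. Then $|s|\le s+2\pi\Gamma$ gives $s\in L^1$. Thus every term of (A1) is in $L^1$, and $F(x(t))$ converges. Also $r_{ij}\in L^2$, and $\dot x_i=\sum_ja_{ij}(r_{ji}-r_{ij})$ gives $\dot\phi_i\in L^2$.

**End of the proof of Theorem 1.** There are an agent $i$ and times $u_k\to\infty$ with $e_i(u_k)=0$. This is clear if some agent has infinitely many events. Otherwise $\dot x$ is constant after the last event, hence zero by boundedness, and an agent that sampled last keeps zero error.

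On $I_k=[u_k,u_k+1]$ we have $|e_i|\le\int_{I_k}|\dot\phi_i|\to0$. Since $\sum_{p,q}r_{pq}^2\in L^1$, we can choose $\tau_k\in I_k$ such that all $r_{pq}(\tau_k)\to0$. On every edge, $e_p+e_q=r_{pq}+r_{qp}$. By connectivity, all $e_p(\tau_k)\to0$, and so all $d_{pq}(\tau_k)\to0$.

Remark 1 gives $x(\tau_k)\to x^*$. Therefore $F(x(t))\to F(x^*)$, and every limit point of $x(t)$ is $x^*$. $\square$

**Proof of Proposition 1.** On each edge,

$$
d_{ij}(\hat\phi_i^j-\hat\phi_j^i)=r_{ij}^2+r_{ji}^2+\big(\tfrac12-c_{ij}-c_{ji}\big)d_{ij}^2+s_{ij}+s_{ji}\ \in L^1 .
$$

Let $y$ be a limit point of $\phi(t)$ as $t\to\infty$, and put $P(v)=\prod_m(v-y_m)^2$. Since $\dot\phi_i=2\alpha_i\dot x_i$,

$$
\frac{d}{dt}\sum_i\frac{P(\phi_i)}{\alpha_i}
=-\sum_{i,j}a_{ij}\big(P'(\phi_i)-P'(\phi_j)\big)(\hat\phi_i^j-\hat\phi_j^i).
$$

The right side is in $L^1$, because $P'$ is Lipschitz on bounded sets. Hence $\sum_iP(\phi_i)/\alpha_i$ converges, and its limit is zero by the choice of $y$. Each $\phi_i$ therefore approaches the finite set $\{y_1,\dots,y_n\}$. Being continuous, it converges. Thus $\phi(t)\to y$, and $x(t)$ converges.

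If the limit is not $x^*$, the $y_i$ are not all equal, so deleting the edges with $y_i\ne y_j$ disconnects $\mathcal G$. By step (iv), these edges are critical. Consecutive events on a link of such an edge satisfy

$$
|\phi_i(t_{k+1})-\phi_i(t_k)|\ge\tfrac12|d_{ij}(t_{k+1})| .
$$

With infinitely many events, the left side would tend to zero and the right side would not. Hence both samples on the edge are eventually constant. Their difference $r_{ij}-r_{ji}$ is in $L^2$, so it is eventually zero. $\square$

## References

1. Guo, F.; Chen, X.; Yue, M.; Jiang, H.; Chen, S. Distributed optimization for resource allocation problem with dynamic event-triggered strategy. *Entropy* **2023**, *25*, 1019.
2. Girard, A. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control* **2015**, *60*, 1992–1997.
3. Yi, X.; Liu, K.; Dimarogonas, D.V.; Johansson, K.H. Dynamic event-triggered and self-triggered control for multi-agent systems. *IEEE Trans. Autom. Control* **2019**, *64*, 3300–3307.
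4. Hu, W.; Yang, C.; Huang, T.; Gui, W. A distributed dynamic event-triggered control approach to consensus of linear multiagent systems with directed networks. *IEEE Trans. Cybern.* **2020**, *50*, 869–874.
5. Xu, W.; He, W.; Ho, D.W.C.; Kurths, J. Fully distributed observer-based consensus protocol: Adaptive dynamic event-triggered schemes. *Automatica* **2022**, *139*, 110188.
6. Nowzari, C.; Garcia, E.; Cortés, J. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica* **2019**, *105*, 1–27.
7. Liu, Y.; Li, X.; Li, S. Distributed observers with dynamic event-triggered communication. *arXiv* **2026**, arXiv:2604.10596.
8. Mousavi, S.H.; Ghodrat, M.; Marquez, H.J. Integral-based event-triggered control scheme for a general class of non-linear systems. *IET Control Theory Appl.* **2015**, *9*, 1982–1988.
9. Zhang, S.; Li, Z. Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties. *arXiv* **2022**, arXiv:2203.02342.
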